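# Quantum Query Complexity of Anomaly Detection of Sequences with Variable Window Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anomaly Detection using Piecewise Aggregate approximation in the Amplitude Domain (ADPAAD) represents a subsequence by its means in $q$ equal subsections of its own range of values. The quantum algorithm of Guo et al. takes the window length as given. We ask what it costs not to know this length. In a bounded sequence of length $m$, let the subsequences of $w$ consecutive lengths be scored against one another. Suppose that $q$, the score tolerance, and a positive lower bound on the mean distance between representations are constants. We show that an anomalous subsequence can be found with $\tilde O(\sqrt m\,w^{1/8})$ quantum queries. We prove a matching lower bound for every fixed $q\ge6$, suitable constant parameters, and every range of lengths between $6$ and $m/10^4$. Searching $\Theta(m)$ lengths then takes $\tilde\Theta(m^{5/8})$ quantum queries, against $\Theta(m)$ classical queries. The same exponent governs the problem of deciding whether one list contains a running maximum of another. All bounds count queries, not gates.

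## I. Introduction

Anomaly detection looks for the parts of a data set that differ from the rest [1]. One unsupervised method for sequences is ADPAAD [2]. It cuts the range of values in each sliding window into equal subsections and represents the window by the mean of each subsection. It then reports the windows whose representations are far from the others.

The user must choose the window length, although the duration of an anomaly is rarely known in advance. Several classical time-series methods therefore search a whole range of lengths [3,4]. ADPAAD suits such a search, because its representation has the same dimension for every length.

Quantum anomaly detection was first studied for kernel methods and density estimation [5,6]. Guo et al. [7] gave a quantum algorithm for ADPAAD. For $K$ subsequences of one length $n$, with subsection bounds stored in quantum memory and a separation assumption, it takes time $\tilde O(\sqrt{Kn})$ at constant precision. With $w$ lengths there are about $mw$ subsequences, so this bound exceeds the cost of reading the sequence once $wn>m$. Even an $O(\sqrt m)$ algorithm for each length, combined with Grover search over the lengths, would give only $\sqrt{mw}$.

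Other quantum algorithms exploit overlapping intervals for sliding-window statistics [8], range minima [9], and divide and conquer [10–12]. Variable windows raise a further difficulty. A subsection bound depends on both the minimum and the maximum of the window, and these may lie at opposite ends. One end can then act as a pointer into the running maxima at the other end.

In this paper we determine the cost of this effect. Under the conditions of Theorems 1 and 2, the query complexity is
$$\tilde\Theta\big(\sqrt m\,w^{1/8}\big).$$
We also show that deciding whether a list of $N$ numbers contains a running maximum of a second such list takes $\tilde\Theta(N^{5/8})$ queries. For comparison, finding a common element of two lists takes $\tilde\Theta(\sqrt N)$ queries if one list is sorted [13], and $\Theta(N^{2/3})$ if neither is [14,15]. We know of no earlier treatment of the running-maximum problem or of variable-length ADPAAD in this model.

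The algorithm is a learning graph [16,17] in the spirit of nested quantum walks [18]. It uses counting by random subsets [19] and a packing argument like those for $c$-packed curves [20]. Its main new component is a random subtree whose branching rate makes every level equally expensive.

The lower bound makes some entries expensive by hiding them among blanks, as in [21,22]. It uses compressed oracles [23] and the multicollision counting of [24]. Its main new component is a progress measure that changes basis wherever the algorithm has concentrated its effort.

Section II defines the problem. Section III gives the algorithm and its analysis, Sec. IV proves the lower bound, and Sec. V concludes. Appendix A contains the compressed-oracle argument.

## II. Review of ADPAAD

### A. Definitions

**Definition 1.** Sequence: The input is $x(1),\dots,x(m)$, with values in a finite subset of $[0,1]$. A query applies $|j\rangle|0\rangle\mapsto|j\rangle|x(j)\rangle$. No other information about the input is supplied.

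**Definition 2.** Admissible subsequence: Given $1\le n_1\le n_2\le m$, an interval $W=[i,j]\subseteq[m]$ is admissible if $n_1\le j-i+1\le n_2$. The number of lengths is $w=n_2-n_1+1$.

**Definition 3.** Subsection: Let $L(W)$ and $H(W)$ be the minimum and maximum of $x$ on $W$, and put
$$a^t(W)=\Big(1-\frac tq\Big)L(W)+\frac tq\,H(W),\qquad 0\le t\le q .$$
The $t$-th subsection is $[a^{t-1},a^t)$, except that the last one is closed.

**Definition 4.** Representation: The coordinate $\mu^t(W)$ is the mean of the elements of $W$ in the $t$-th subsection. If there are none, it is the midpoint of that subsection.

The midpoint convention is ours, since [7] does not specify this case. The remark ending Sec. IV shows that hardness persists without empty subsections.

### B. Classical algorithm of ADPAAD

The classical algorithm reads the sequence and computes the distances and scores
$$S(W,W')=\frac{\|\mu(W)-\mu(W')\|_2}{\sqrt q}\le1,\qquad h(W)=\frac{\mathbb E_{W'}S(W,W')}{\mathbb E_{W',W''}S(W',W'')}.$$
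Here $W'$ and $W''$ are independent uniform admissible subsequences. For $w=1$ this is the score of [7].

We assume that the denominator is at least a given $E>0$. This is an averaged form of the separation assumption in [7].

Given a threshold $\delta$ and a tolerance $\varepsilon$, the **detection problem** is to do one of the following, correctly with probability at least $2/3$:

- output an admissible $W$ with $h(W)\ge\delta-\varepsilon$;
- declare that every admissible $W$ has $h(W)<\delta$.

The notation $\tilde O$ hides factors polynomial in $q$, $1/\varepsilon$, $1/E$ and $\log m$. No bound depends on the size of the alphabet.

## III. Quantum Algorithm

**Theorem 1.** *For all $n_1,n_2,q,\delta$ and all $\varepsilon,E\in(0,1]$, the detection problem can be solved with $\tilde O(\sqrt m\,w^{1/8})$ quantum queries.*

Step 1 reduces the score to a short list of comparisons. Step 2 divides the subsequences into squares on which these comparisons are monotone in one endpoint. Step 3 searches one such square, and step 4 outputs a subsequence.

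### A. Preliminaries

Write $Q(g)$ for the bounded-error quantum query complexity of a function $g$ on a finite domain.

**Lemma 3.1** ([25], Theorems 1.1 and 3.4, Lemma 5.2). *Up to a constant factor, $Q(g)$ is the least $\gamma$ for which there are vectors with $\sum_j\|a_{xj}\|^2\le\gamma$, $\sum_j\|b_{xj}\|^2\le\gamma$ and*
$$\sum_{j:\,x(j)\ne y(j)}\langle a_{xj},b_{yj}\rangle=[g(x)\ne g(y)]$$
*for all inputs $x,y$. If $g$ has Boolean output, it suffices to impose the equation when $g(x)=1$ and $g(y)=0$. In that case the OR of $G$ copies of $g$ has complexity $\Omega(\sqrt G\,Q(g))$.*

An *extremum* is a map $e(W)=\max_{j\in W}g(j,x(j))$, or the same with a minimum, where $g$ is a known function. Examples are $L$, $H$ and the constants. A *test* is the sign of $e(W)-c$ for a constant $c$, or the sign of $e(W)-a^t(W)$ with $1\le t\le q-1$. We use at most $M=\tilde O(1)$ extrema and tests. The vector of test outcomes is the *pattern* of $W$.

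Pad the sequence to a power of four and split it recursively into quarters, called *blocks*. To *open* a block $B$ is to compute all extrema of its four children, together with the values of $x$ at their endpoints. This takes $\tilde O(\sqrt{|B|})$ queries with inverse-polynomial error [26]. For a set $T$ of blocks, put $c(T)=\sum_{B\in T}\sqrt{|B|}$.

Our sets of opened blocks are closed under taking ancestors. A position is *known* if it is an endpoint of a child of an opened block. If $i\le j$ are known, then $[i,j]$ is a union of such children and known positions. Its extrema and pattern are therefore determined.

Consider a directed graph with a source $z_0$, in which each vertex $z$ carries a set $K_z$ of blocks. We require $K_{z_0}=\emptyset$, and $K_z\subseteq K_{z'}$ along each edge $\lambda=(z,z')$. Let $\phi_z(x)$ be the result of opening $K_z$. The edge has cost $c_\lambda=c(K_{z'}\setminus K_z)$ and a weight $\omega_\lambda(x)\ge0$ that depends only on $\phi_z(x)$.

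The next lemma is the standard learning-graph bound with subroutines on the edges [16,17].

**Lemma 3.2.** *Let $f$ be Boolean, and suppose $\sum_\lambda\omega_\lambda(x)c_\lambda^2\le C_0$ for all $x$. Suppose that each $x\in f^{-1}(1)$ has a unit flow $p_\lambda(x)$ from $z_0$ to vertices $z$ at which $\phi_z(x)$ certifies $f=1$, with energy $\sum_\lambda p_\lambda(x)^2/\omega_\lambda(x)\le C_1$. Then $Q(f)=\tilde O(\sqrt{C_0C_1})$.*

*Proof.* Let $g_\lambda$ be the result of opening $K_{z'}\setminus K_z$. Take vectors $a^\lambda,b^\lambda$ for $g_\lambda$ from Lemma 3.1, with $\gamma=\tilde O(c_\lambda)$. If $f(x)=1$ and $f(y)=0$, the indicator $[\phi_z(x)=\phi_z(y)]$ is 1 at the source and 0 at every sink of the flow. Hence
$$\sum_{\lambda=(z,z')}p_\lambda(x)\,[\phi_z(x)=\phi_z(y)]\,[g_\lambda(x)\ne g_\lambda(y)]=1 .$$
Omitting edges of cost zero, and reading $0/0$ as 0, put
$$a_{xj}=\bigoplus_\lambda\frac{p_\lambda(x)}{\sqrt{\omega_\lambda(x)c_\lambda}}\,|\phi_z(x)\rangle\otimes a^\lambda_{xj},\qquad b_{yj}=\bigoplus_\lambda\sqrt{\omega_\lambda(y)c_\lambda}\;|\phi_z(y)\rangle\otimes b^\lambda_{yj}.$$
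The weights agree whenever $\phi_z(x)=\phi_z(y)$, so these vectors satisfy the equation of Lemma 3.1 for $f$. Their squared norms sum to $\tilde O(C_1)$ and $\tilde O(C_0)$, respectively. Rescaling balances the two sums. ∎

### B. Algorithm

#### 1. Reduce scores to patterns

*Step 1.1.* Let $\eta=1/\lceil100/(\varepsilon E^2)\rceil$ and partition $[0,1]$ into cells of length $\eta$, half-open except for the last. For each $s=1,\dots,\lceil\log_2 2m\rceil$, draw $O(\eta^{-2}\log(mq/\eta))$ sets $P\subseteq[m]$ of rate $2^{-s}$. Such a set contains each position independently with probability $2^{-s}$.

*Step 1.2.* For each cell $C$ and each set $P$, let $e^+_{C,P}(W)$ and $e^-_{C,P}(W)$ be the largest and smallest values $x(j)\in C$ with $j\in W\cap P$. If there are no such values, set them to $-1$ and $2$. Add $L$, $H$ and the cell endpoints to the list of extrema. Test every extremum against every cell endpoint and against $a^1,\dots,a^{q-1}$.

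*Step 1.3.* Draw $O(\eta^{-2}\log m)$ uniform pairs of admissible subsequences and compute their patterns, using $\tilde O(\sqrt m)$ queries. Part (i) of the analysis turns these into a score estimate $\hat h(W)$ that depends only on the pattern of $W$. Accept a pattern if $\hat h\ge\delta-\varepsilon/2$.

It remains to find a *witness*, meaning an admissible subsequence with an accepted pattern.

#### 2. Divide the subsequences into monotone squares

Identify $[i,j]$ with the point $(i,j)$. A *square* is a product $I\times J$ of two blocks of equal length. It has 16 children unless it is a single point. It is *full* if all its points are admissible, and *partial* if some but not all are.

*Step 2.1.* For a full square $I\times J$, let $I_0\times J_0$ be its largest full ancestor, possibly itself, and put $i_0=\max I_0$. Then $i\le i_0\le j$ throughout the square. Each extremum $e([i,j])$ is the maximum or minimum of the two monotone functions
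$$e_{\rm l}(i)=e([i,i_0]),\qquad e_{\rm r}(j)=e([i_0,j]).$$

For a monotone function $u$, let $u(I)$ denote the closed interval spanned by its values at the endpoints of $I$. Two intervals *conflict* if they intersect and at least one has positive length.

Suppose that $e_{\rm l}(I)$ and $e_{\rm r}(J)$ do not conflict for any $e$. Then each extremum equals $e_{\rm l}$ throughout the square or equals $e_{\rm r}$ throughout it. Tests against constants are always monotone in both endpoints. For the other tests there are two cases.

(a) Both $L$ and $H$ depend only on $i$, or both depend only on $j$. Then every test is monotone in the other endpoint.

(b) We have $a^t=\alpha F(i)+(1-\alpha)G(j)$, where $F,G$ are monotone and $\alpha\in[1/q,1-1/q]$. A *left* test compares $a^t$ with some $u(i)$ and is monotone in $j$. A *right* test compares it with some $v(j)$ and is monotone in $i$. Call a test *undecided* if $u(I)$, respectively $v(J)$, conflicts with $\alpha F(I)+(1-\alpha)G(J)$. Every other left or right test is constant on the square.

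Call the square *monotone* if it falls under (a), or if it falls under (b) and does not have both an undecided left test and an undecided right test. On a monotone square, either all tests are monotone in $j$ for each fixed $i$, or all are monotone in $i$ for each fixed $j$. A full square of side one is monotone.

*Step 2.2.* Form the tree of squares. At the vertex $I\times J$, all proper ancestors of $I$ and $J$ have been opened. This determines whether the square is monotone, and in which endpoint.

Starting at the root, split each visited square that is partial, or full but not monotone. Edges leaving these squares have weight 1, and the other tree edges have weight 0.

To every full square attach both orientations of the graph in step 3. Set their weights to zero, except for one valid orientation when the square is visited and monotone.

#### 3. Search a monotone square

Let $I\times J$ have side $N=4^k>1$. By symmetry, assume that the tests are monotone in $j$. Put $b=\lfloor k/4\rfloor$ and measure depth from $J$.

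Define a random tree $T$ of sub-blocks of $J$. It contains every block of depth at most $b$. At depths $b+1,\dots,3b$, each child of a block in $T$ is kept independently with probability $1/2$. A block of depth $d\in[b,3b]$ thus lies in $T$ with probability $\pi_d=2^{b-d}$. Blocks of depth $3b$ are called *leaves*. They have length $O(N^{1/4})$, and $1/\pi_{3b}=4^b\le N^{1/4}$.

For a block $B$ of depth in $[b,3b]$, let $\Pr_B$ be the law of the part of $T$ rooted at $B$, given $B\in T$. The *search tree* of a block is the tree of its sub-blocks, in which an edge from a block to a child opens that block.

*Step 3.1.* For each possible $T$, add an edge of weight $\Pr[T]$ from the vertex of the square to a vertex $T$. This edge opens all blocks of $T$.

*Step 3.2.* Let $B\notin T$ have depth $d\in(b,3b]$ and have its parent in $T$. For each possible subtree $T'$ rooted at $B$, add an edge $T\to T\cup T'$ of weight $\Pr[T]\Pr_B[T']/\pi_{d-1}$.

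*Step 3.3.* At each vertex $T$, attach the search tree of $I$, with all weights $\Pr[T]/\pi_{3b}$. It ends in vertices $(T,i)$ at which $i$ is known.

*Step 3.4.* At each $(T,i)$, attach the search tree of every leaf $B\in T$. Its weights are $\Pr[T]/\pi_{3b}$ if $[i,\min B]$ and $[i,\max B]$ have different patterns, and 0 otherwise.

#### 4. Output a subsequence

Lemma 3.2, applied to this graph, decides whether a witness exists. The same graph decides whether there is a witness in any prescribed square. Descending the tree of squares finds one with $O(\log m)$ such decisions, each amplified.

### C. Complexity and error analysis

**(i) Error of step 1.** The pattern locates each of $a^0,\dots,a^q$ in a cell. If $a^{t-1}$ and $a^t$ share a cell, its midpoint estimates $\mu^t$ within $\eta$.

Otherwise, for each cell $C$, let $A_C$ be the set of positions of $W$ whose values lie in both $C$ and the $t$-th subsection. The pattern determines whether $P$ meets $A_C$:

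- In the cell of $a^{t-1}$, for $t>1$, the condition is $e^+_{C,P}\ge a^{t-1}$.
- In the cell of $a^t$, for $t<q$, the condition is $e^-_{C,P}<a^t$.
- In the remaining cells that meet the subsection, it is $e^+_{C,P}\ge0$.

A set of rate $2^{-s}$ misses $A_C$ with probability $(1-2^{-s})^{|A_C|}$. By Hoeffding's inequality, with probability $0.99$ all observed miss frequencies are accurate to $\eta/16$, simultaneously for all $W,t,C,s$. Choose any count in $\{0,\dots,m\}$ consistent with the frequencies to this accuracy.

Suppose $n<n'$ are both consistent. Take the rate $p=2^{-s}\in(1/(4n'),1/(2n')]$. Then
$$\frac\eta8\ge(1-p)^n-(1-p)^{n'}\ge(n'-n)\,p\,(1-pn')\ge\frac{n'-n}{8n'} .$$
So the chosen and true counts are within a factor $1-\eta$ of each other. In particular, emptiness is detected exactly.

Estimate $\mu^t$ by averaging the cell midpoints with the chosen counts as weights. The normalized weights are within $2\eta$ of the true ones in total variation, so the error is at most $3\eta$. For an empty subsection, average the midpoints of the cells of its two bounds.

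Every distance $S$ is now estimated within $6\eta$. With probability $0.99$, the sample of step 1.3 gives all numerators and the denominator of $h$ within $7\eta$. Therefore
$$|\hat h(W)-h(W)|\le\frac{14\eta}E+\frac{14\eta}{E^2}<\frac\varepsilon2 .$$
Every admissible subsequence with $h\ge\delta$ is a witness, and every witness has $h\ge\delta-\varepsilon$.

**(ii) Complexity of step 2.**

**Lemma 3.3.** *Divide a maximal full square into $r\times r$ equal subsquares. At most $O(qM^2r)$ of them are not monotone.*

*Proof.* First count conflicts between $e_{\rm l}(I)$ and $e_{\rm r}(J)$. In each conflict, an interval of positive length contains an endpoint of the other interval. By monotonicity, a point lies in at most two positive-length intervals of either family. So each extremum has at most $8r$ conflicts.

Now fix one left test, one right test and the functions $F,G$. There are $O(M^2)$ choices. We count the pairs $(I,J)$ for which
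$$u(I)\ \text{conflicts with}\ \alpha F(I)+(1-\alpha)G(J),\qquad v(J)\ \text{conflicts with}\ \alpha'F(I)+(1-\alpha')G(J).$$
Put $s(I)=|u(I)|+|F(I)|$ and $s(J)=|v(J)|+|G(J)|$, where the bars denote lengths. These cannot both vanish. By symmetry, it suffices to fix $I$ and count the blocks $J$ with $s(J)\ge s(I)$ and $s(J)>0$.

The first conflict forces $G(J)$ to meet
$$Y=\frac{u(I)-\alpha F(I)}{1-\alpha},$$
an interval of length at most $q\,s(I)$. Discard the first and last of the counted blocks. By monotonicity, the others have $G(J)\subseteq Y$.

For those blocks, the second conflict forces $v(J)$ to meet $Y'=\alpha'F(I)+(1-\alpha')Y$, which also has length at most $q\,s(I)$. Discard the first and last again. The others have $v(J)\subseteq Y'$.

The remaining blocks satisfy $\sum_Js(J)\le2q\,s(I)$, so there are at most $2q$ of them. Thus each $I$ contributes at most $2q+4$ pairs. ∎

The admissible region is bounded by three lines, so there are $O(m/N)$ partial squares of side $N$. A maximal full square is a child of a partial square, so there are also $O(m/N')$ maximal full squares of side $N'$. Applying Lemma 3.3 to each, and summing over $N'\ge N$, shows that $\tilde O(m/N)$ squares of side $N$ are visited.

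An edge leaving a square of side $N$ has $c_\lambda^2\le4N$. Step 2 therefore contributes $\tilde O(m)$ to $C_0$.

**(iii) Complexity of step 3.** Let $Z_l$ be the number of blocks $l$ levels below $B$ in a tree $T'\sim\Pr_B$. The offspring distribution has mean 2 and variance 1. Hence
$$\mathbb EZ_l=2^l,\qquad \mathbb EZ_{l+1}^2=4\,\mathbb EZ_l^2+2^l,$$
which gives $\mathbb E(2^{-l}Z_l)^2\le3/2$. Since $c(T')=\sqrt{|B|}\sum_l2^{-l}Z_l$, Minkowski's inequality gives
$$\mathbb E\,c(T')^2=O(k^2|B|).\tag{1}$$

The four parts of step 3 contribute to $C_0$ as follows.

- **Step 3.1.** The levels above depth $b$ cost at most $2^b\sqrt N$. Applying (1) to the $4^b$ blocks of depth $b$, and using Minkowski's inequality again, gives $\mathbb E\,c(T)^2=O(k^24^bN)=O(k^2N^{5/4})$.
- **Step 3.2.** For a fixed $B$, the eligible trees $T$ have total probability $\pi_{d-1}/2$. By (1), $B$ contributes $O(k^2|B|)$. The sum over all $B$ is $O(k^3N)$.
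- **Step 3.3.** A search tree of $I$ has $\sum_\lambda c_\lambda^2\le4kN$. The contribution is $4kN/\pi_{3b}=O(kN^{5/4})$.
- **Step 3.4.** For fixed $i$, each sign changes at most twice as $j$ increases. So at most $2M$ leaves have different patterns at their endpoints. Each lies in $T$ with probability $\pi_{3b}$, which cancels the denominator of the weight. The contribution is $O(N\cdot M\cdot kN^{1/4})$.

One monotone square thus contributes $\tilde O(N^{5/4})$.

Next let $(i^*,j^*)$ be a witness in the square, and let $B_d$ be the block of depth $d$ containing $j^*$. Send flow $\Pr[T]$ along each edge of step 3.1.

For $d=b+1,\dots,3b$, send flow equal to the weight along every edge of step 3.2 that adds a subtree at $B_d$. Suppose the flow is distributed as $\Pr[\,\cdot\mid B_{d-1}\in T]$ beforehand. These edges move exactly the mass on trees lacking $B_d$, and they add an independent subtree with law $\Pr_{B_d}$. The new distribution is therefore $\Pr[\,\cdot\mid B_d\in T]$.

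Each $T$ containing the leaf $B_{3b}$ now holds flow $\Pr[T]/\pi_{3b}$. Send it to $(T,i^*)$. There are two cases.

- If the patterns at the two endpoints of $B_{3b}$ agree, monotonicity shows that $[i^*,\min B_{3b}]$ is a witness, and it is already certified.
- If they differ, continue along step 3.4 to $j^*$.

On every edge used, the flow equals the weight. The energy is therefore the average path length, which is $O(k)$.

**(iv) Total complexity.** A witness lies in a visited monotone square, which the flow reaches by $O(\log m)$ edges of weight 1. Hence $C_1=O(\log m)$. A full square has side $N\le w$, so
$$C_0=\tilde O(m)+\sum_{N=4^k\le w}\tilde O\Big(\frac mN\,N^{5/4}\Big)=\tilde O(m\,w^{1/4}).$$
Lemma 3.2 proves Theorem 1. ∎

## IV. Lower Bound

**Theorem 2.** *Fix $q\ge6$, and let $\delta=1.4$, $\varepsilon=0.2$ and $E=q^{-3/2}/3$. For all $6\le n_1\le n_2\le m/10^4$, the detection problem requires $\tilde\Omega(\sqrt m\,w^{1/8})$ quantum queries and $\Omega(m)$ randomized classical queries.*

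### A. A lookup problem

Let $R=d^3$ and $N=d^4$. An instance of $\mathrm{Lookup}_d$ has two parts.

- The *list* has $N$ entries. Each is blank or is a pair $(\beta,v)\in[R]\times[N]$, with *address* $\beta$.
- The *table* has $R$ rows of $d$ cells. Row $\beta$ has exactly one non-blank cell, which contains a value $z_\beta\in[N]$.

A query reads one list entry or one table cell. The problem is to decide whether there is a *match*, meaning a list entry $(\beta,v)$ with $v=z_\beta$.

**Lemma 4.1.** $Q(\mathrm{Lookup}_d)=\tilde\Omega(N^{5/8})$.

The proof is in Appendix A.

**Corollary 3.** *Given lists $y_1,\dots,y_N$ and $z_1,\dots,z_N$, deciding whether $y_i=\max(z_1,\dots,z_j)$ for some $i,j$ has quantum query complexity $\tilde\Theta(N^{5/8})$. The lower bound holds for integers of size $O(N^2)$.*

*Proof.* Place the lists in sibling blocks $I$ and $J$, padding by repetition. The sign of $y_i-\max(z_1,\dots,z_j)$ is monotone in $j$, and one extremum determines it once $i$ and $j$ are known. These are the only properties used in step 3, so that step gives the upper bound.

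For the lower bound, encode $(\beta,v)$ as $(\beta-1)N+v$ in both the list and the table. Encode blank table cells as $0$ and blank list entries as $-1$. Every non-blank table entry is then a running maximum, and Lemma 4.1 applies. ∎

### B. Reduction to ADPAAD

We use values in $[-\gamma,q+\gamma]$, where $\gamma=10^{-3}/q$. Rescaling them to $[0,1]$ does not change the scores.

**The background.** The sequence consists of *frames*, numbered from 0, of the form
$$(p,\ p',\ \ell,\ u,\ 2+\gamma,\ 4+\gamma).$$
We call $p$ and $p'$ *probes*. Initially $\ell=0$ and $u=q$. The pair $(p,p')$ equals

- $(2+\gamma,\,4+\gamma)$ in the first third of the frames;
- $(2+\gamma,\,4-\gamma)$ in the second third;
- $(2-\gamma,\,4-\gamma)$ in the last third.

We will modify only the first $m/1000$ positions. Probes will stay within $\gamma$ of 2 and 4, and the entries $\ell,u$ within $\gamma/4$ of $0,q$.

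Every admissible subsequence contains all six kinds of entry, so $|a^t-t|\le\gamma/4$. Define its *type* as $\sigma\sigma'\in\{00,01,10,11\}$, where $\sigma=1$ if it contains a probe $p<a^2$, and $\sigma'=1$ if it contains a probe $p'<a^4$.

Subsections $1,3,5,q$ are nonempty and contain only values near $0,2,4,q$, respectively. Subsections 2 and 4 can contain only probes, and all others are empty. Hence, up to $\gamma$ in each coordinate,
$$\mu(W)=\mu_0+\tfrac12(\sigma\,\mathbf e_2+\sigma'\mathbf e_4),$$
where $\mu_0$ is fixed and $\mathbf e_t$ is a unit coordinate vector.

Among the subsequences of each length, at most $m/1000+2n_2$ meet the modified positions or two different thirds. The distribution of types is therefore within $0.01$, in total variation, of the uniform distribution on $\{00,01,11\}$.

Measure Euclidean distances in units of $1/2$. The ideal mean distances, under that uniform distribution, are as follows.

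| From | Mean distance |
|---|---|
| type 00 or 11 | $(1+\sqrt2)/3\approx0.805$ |
| type 01 | $2/3$ |
| type 10 | $(2+\sqrt2)/3\approx1.138$ |
| a random type | $(4+2\sqrt2)/9\approx0.759$ |

Individual distances have error at most $0.004$. The first three rows thus have error below $0.02$, and the last has error below $0.033$. It follows that type 10 has score above $1.4$ and every other type has score below $1.2$. After rescaling, the denominator of the score is at least $q^{-3/2}/3$.

So the detection problem decides whether type 10 occurs. It does not occur in any subsequence that avoids the modified positions.

As a first use of this fact, take $\lfloor m/6000\rfloor$ bits with at most one 1, and set $p=2-\gamma$ in the corresponding frame. This encodes unstructured search. It gives the classical bound $\Omega(m)$ and the quantum bound $\Omega(\sqrt m)$ [27]. We may therefore assume that $w$ exceeds a large constant.

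**Encoding the lookups.** Put
$$d=\lfloor(w/16)^{1/4}\rfloor,\qquad G=\lfloor m/(10^4N)\rfloor,\qquad F=GN .$$
Take $G$ instances of $\mathrm{Lookup}_d$. In instance $g\in\{0,\dots,G-1\}$, give $(\beta,v)$ the *key* $(gR+\beta-1)N+v$, in both list and table.

Concatenate the lists, and concatenate the tables. Each concatenation has $F$ places, and the non-blank table keys increase. A list key equals a table key exactly when some instance has a match. Their places then differ by less than $N$.

Put
$$\Lambda=2GRN,\qquad s=N+\lceil n_1/6\rceil,\qquad \tau=\frac{\gamma}{4q\Lambda(F+1)} .$$
All keys are at most $\Lambda/2$. Frame $k$ has *rank* $r_k=F+1-k$ for $0\le k\le F$, and rank 0 otherwise. Make three changes.

1. In frame $k$, set $\ell=-q\tau\Lambda r_k$.
2. If table place $k\in[F]$ has key $z$, set $u=q+q\tau z$ in frame $k+s$. A blank has key 0.
3. If list place $k\in[F]$ is non-blank and has key $y$, set in frame $k$
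$$p=2+\tau\big(2y-1-(q-2)\Lambda r_k\big),\qquad p'=4+\tau\big(4y+1-(q-4)\Lambda r_k\big).$$

These changes affect at most $6(F+s+1)<m/1000$ positions and obey the size restrictions above. Each entry of the sequence depends on at most one entry of the lookup instances.

Consider an admissible $W$ that meets the modified positions. It lies in the first third, where unmodified probes lie above their bounds. Let $r$ be the largest rank among its entries $\ell$, and $z$ the largest key among its entries $u$. Then
$$a^t(W)=t+\tau\big(tz-(q-t)\Lambda r\big).$$
For the modified probes of frame $k$, this gives
$$p-a^2=\tau\big(2(y-z)-1+(q-2)\Lambda(r-r_k)\big),$$
$$p'-a^4=\tau\big(4(y-z)+1+(q-4)\Lambda(r-r_k)\big).$$

If $W$ contains either probe, it contains the entry $\ell$ of frame $k-1$ or of frame $k$, because its length is at least 6. Thus $r\ge r_k$.

If $r>r_k$, both differences are positive. If $r=r_k$, then $p<a^2$ exactly when $y\le z$, and $p'<a^4$ exactly when $y<z$. In this second case $W$ contains the entry $\ell$ of frame $k$, so if it contains $p$ it also contains $p'$. Consequently type 10 forces $y=z$, which is a match.

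Conversely, suppose that list place $k$ and table place $k'$ have the same key $y$. Let $W$ run from $p$ in frame $k$ to $u$ in frame $k'+s$. Then $r=r_k$ and $z=y$, so $W$ has type 10. Its length is $6(k'+s-k)+4$, which lies between $n_1$ and $n_1+12N+3\le n_2$. So $W$ is admissible.

The detection problem therefore computes the OR of $G$ copies of $\mathrm{Lookup}_d$. By Lemmas 3.1 and 4.1, it requires
$$\tilde\Omega\big(\sqrt G\,N^{5/8}\big)=\tilde\Omega\big(\sqrt m\,w^{1/8}\big)$$
queries. This proves Theorem 2. ∎

*Remark.* Empty subsections are not the source of the hardness. Let $q=6$, let $A$ be a large constant, and suppose $n_1\ge6A^2$ and $w\le n_1/A$. Use $\gamma=A^{-2}$ and the background probes $(2+\gamma,4+\gamma)$ everywhere. In every $\lfloor n_1/(6A)\rfloor$-th frame, replace the last two entries by $3/2+\sigma/(2A)$ and $7/2+\sigma'/(2A)$. Here $\sigma\sigma'$ is $00$, $01$ or $11$ according to the third.

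No subsection is now empty. Subsections 2 and 4 each contain $A+O(1)$ of the new entries and at most one probe. The formula for $\mu(W)$ holds with $1/(2A)$ in place of $1/2$, up to $O(A^{-2})$. A subsequence meeting two thirds lies, to the same accuracy, on a segment between two non-anomalous types, and mean distance is convex. The reduction therefore works with a smaller constant $E$.

## V. Conclusion

Under the conditions of Theorems 1 and 2, searching $w$ window lengths costs a factor $w^{1/8}$ over searching one, up to logarithms. The upper bound holds for any rule that depends on polylogarithmically many comparisons of extrema with constants or interior subsection bounds. The lower bound shows that the ADPAAD score already attains the worst case among such rules.

We have not bounded the gate complexity or optimized the dependence on $q$, $\varepsilon$ and $E$. We also leave open whether $q\le5$ permits a smaller exponent.

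## Appendix A: Proof of Lemma 4.1

Let $d$ be large. Choose each list entry $y_i$ uniformly from $[R]\times[N]$. For each row, choose the position and value of its non-blank cell uniformly from $[d]\times[N]$. All choices are independent, so a match exists with probability $1-(1-1/N)^N>0.63$.

A decision algorithm finds a match with polylogarithmic overhead, by blanking halves of the list. It therefore suffices to prove the following claim.

*An algorithm making $Q\le d^{5/2}$ queries outputs $(i,\beta,v)$ with $y_i=(\beta,v)$ and $z_\beta=v$ with probability $O(Q^2d^{-5}\log\log d+d^{-4})$.*

### 1. The recording model

Following [23], purify the input. Use one register for each list entry and one for each whole row, and give each register an extra basis state $|\bot\rangle$. Let $|\mathrm{unif}\rangle$ be the uniform superposition of its ordinary values, and put
$$|\xi\rangle=|\bot\rangle-|\mathrm{unif}\rangle,\qquad V=1-|\xi\rangle\langle\xi| .$$
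The reflection $V$ exchanges $|\bot\rangle$ and $|\mathrm{unif}\rangle$. Every projector $\pi$ satisfies
$$\|\pi V(1-\pi)\|\le\sqrt2\,\|\pi\xi\|,\qquad \|V\pi V-\pi\|\le2\sqrt2\,\|\pi\xi\|.\tag{A1}$$

Conjugate all input registers by $V$. They now start in $|\bot\rangle$. A phase query acts on the queried register as $V\Phi V$, where $\Phi$ is a diagonal unitary fixing $|\bot\rangle$.

Split each query into a controlled list query and a controlled table query. The computation then has $2Q$ *list steps*, which apply $V$ to a list register, and $Q$ *table steps*, which apply $V\Phi V$ to a row register. The other operations act on the workspace or are diagonal in the list registers. They commute with the counters and the projector $\Pi$ defined below.

For a query to cell $s$ of a row, $\Phi$ is the identity outside $\{s\}\times[N]$. Put $|\zeta\rangle=(\Phi-1)|\xi\rangle$, so that $\|\zeta\|\le2/\sqrt d$. Then
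$$V\Phi V-\Phi=-V\big(|\zeta\rangle\langle\xi|-|\xi\rangle\langle\xi|(\Phi-1)\big).$$
For $A\subseteq[N]$, let $\pi_A$ project a row register onto $[d]\times A$. We have $\|\pi_A\xi\|=\sqrt{|A|/N}$ and $\|\pi_A\zeta\|\le2\sqrt{|A|/(dN)}$. Using $V\xi=-\xi$ and $V\zeta=\zeta-\langle\xi,\zeta\rangle\xi$, we obtain
$$\|V\Phi V-\Phi\|\le\frac6{\sqrt d},\qquad \|\pi_A(V\Phi V-\Phi)\|\le9\sqrt{\frac{|A|}{dN}}.\tag{A2}$$

### 2. Few rows are recorded and few addresses are heavy

A register is *recorded* if it differs from $\bot$. The *load* of an address is the number of recorded list entries with that address. Let $b_k$ count the addresses of load at least $k$. Put
$$\kappa=\lceil\log_2\log_2d\rceil,\qquad \nu_k=256\,d^{\,2+2^{-k}} .$$
Then $b_0=R\le\nu_0$, $\nu_k=16d\sqrt{\nu_{k-1}}$ and $\nu_\kappa\le512d^2$. Call a basis state *tame* if at most $40d^2$ rows are recorded and $b_k\le\nu_k$ for $1\le k\le\kappa$.

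We claim that the state is always within $2^{-d}$ of the tame subspace. Consider the evolution that projects onto this subspace after every step. One step changes each counter by at most one.

- A table step raises the number of recorded rows with amplitude at most $6/\sqrt d$, by (A2).
- A list step raises $b_k$ only by recording an address whose load in the other registers is $k-1$. On tame states this has amplitude at most $\sqrt{2\nu_{k-1}/R}$, by (A1).

Suppose a counter has raising amplitude at most $\theta$. Let $\alpha_{t,n}$ be the norm of the part in which it is at least $n$, after $t$ relevant steps and before projecting. Then
$$\alpha_{t,n}\le\alpha_{t-1,n}+\theta\,\alpha_{t-1,n-1},\qquad\text{so}\qquad \alpha_{t,n}\le\binom tn\theta^n\le\Big(\frac{et\theta}n\Big)^n .$$
For the first integer $n$ beyond any of the tame bounds, $et\theta/n<1/2$ and $n>40d^2$. All the projections together therefore remove norm $O(Q\kappa\,2^{-40d^2})\le2^{-d}$, which proves the claim.

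### 3. The progress projector

Let $D$ be a basis state of the list registers, and let $A_\beta$ be the set of values recorded with address $\beta$. Call $\beta$ *heavy* if its load exceeds $\kappa$, and *light* otherwise. On row $\beta$ put
$$\pi_{\beta,D}=\begin{cases}\pi_{A_\beta},&\beta\text{ light},\\ V\pi_{A_\beta}V,&\beta\text{ heavy}.\end{cases}$$
A light row is thus tested for a match in the recording basis, and a heavy row in the original input basis. Define
$$\Pi_D=\bigotimes_\beta(1-\pi_{\beta,D}),\qquad \Pi=\sum_D|D\rangle\langle D|\otimes\Pi_D .$$
The progress of a state $\psi$ is $\|(1-\Pi)\psi\|$, and it is initially zero. A step $U$ raises it by at most $\|(1-\Pi)U\Pi\psi\|$. We bound this quantity by $O(\sqrt\kappa\,d^{-5/2})$ for tame $\psi$. The non-tame part adds at most $2^{-d}$.

*Table steps.* Fix the query and $D$. If the queried row is heavy, then $V\Phi V$ commutes with $V\pi_{A_\beta}V$, and there is no increase. If it is light, then $|A_\beta|\le\kappa$, and (A2) bounds the increase by $9\sqrt{\kappa/(dN)}=9\sqrt\kappa\,d^{-5/2}$.

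*List steps.* Fix the queried index and the contents $D$ of the other list registers. These choices define orthogonal subspaces preserved by the step and by $\Pi$. In one such subspace,
$$\Pi=1\otimes\Pi_D+X,\qquad X=\sum_{y\ne\bot}|y\rangle\langle y|\otimes X_y,\qquad X_y=\Pi_{D+y}-\Pi_D ,$$
where $D+y$ has $y$ in the queried register. Therefore
$$(1-\Pi)V\Pi=(1-\Pi)[V,\Pi],\qquad [V,\Pi]=X|\xi\rangle\langle\xi|-|\xi\rangle\langle\xi|X .$$

Let $\mathcal B$ be the set of addresses with load at least $\kappa$ in $D$. Let $\mathcal T$ be the subspace of table states with at most $40d^2$ recorded rows outside $\mathcal B$. For a tame component, $|\mathcal B|\le512d^2$ and the table state lies in $\mathcal T$.

Rows outside $\mathcal B$ are light in $D$ and in every $D+y$. So every $X_y$ preserves $\mathcal T$. With the table restricted to $\mathcal T$, it follows that
$$\|[V,\Pi]\|^2\le\frac8{RN}\,\max_{\varphi\in\mathcal T,\ \|\varphi\|=1}\ \sum_{\beta,v}\|X_{(\beta,v)}\varphi\|^2.\tag{A3}$$
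Only the factor on row $\beta$ differs between $\Pi_{D+(\beta,v)}$ and $\Pi_D$. There are three cases.

1. If $\beta\notin\mathcal B$, then $\|X_{(\beta,v)}\varphi\|\le\|\pi_{\{v\}}\varphi\|$, with the projector acting on row $\beta$. The sum of squares over these $\beta$ and all $v$ is at most the expected number of recorded rows outside $\mathcal B$. This is at most $40d^2$.

2. If $\beta$ is heavy in $D$, then $\|X_{(\beta,v)}\varphi\|\le\|V\pi_{\{v\}}V\varphi\|$. The sum of squares over $v$ is at most 1.

3. If $\beta$ has load exactly $\kappa$, the row also changes basis. By (A1),
$$\|X_{(\beta,v)}\varphi\|\le\|V\pi_{\{v\}}V\varphi\|+2\sqrt{2\kappa/N}.$$
The sum of squares over $v$ is at most $2+16\kappa$.

The sum in (A3) is therefore $O(\kappa d^2)$. Since $RN=d^7$, a list step raises the progress by $O(\sqrt\kappa\,d^{-5/2})$.

### 4. The output

The final state $\psi$ satisfies $\|(1-\Pi)\psi\|=O(Q\sqrt\kappa\,d^{-5/2})$. For a fixed output $(i,\beta,v)$, write $y=(\beta,v)$. The output is correct on the range of the projector
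$$\Sigma=V|y\rangle\langle y|V\otimes V\pi_{\{v\}}V,$$
which acts on list register $i$ and row $\beta$.

By (A1), replacing the first factor by $|y\rangle\langle y|$ changes $\Sigma$ by $O(N^{-1/2})$. After this replacement, only states $D$ with $v\in A_\beta$ contribute. If $\beta$ is heavy, then $V\pi_{\{v\}}V\,\Pi_D=0$. If it is light, then $\pi_{\{v\}}\Pi_D=0$, and (A1) gives $\|V\pi_{\{v\}}V\,\Pi_D\|=O(N^{-1/2})$.

Hence $\|\Sigma\Pi\|=O(d^{-2})$. Different outputs are orthogonal, so the success amplitude is
$$O\big(Q\sqrt\kappa\,d^{-5/2}+d^{-2}\big).$$
This proves the claim. Since $d^{5/2}=N^{5/8}$, Lemma 4.1 follows. ∎
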